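# ORACLE PROPERTIES WITH MULTIPLE CATEGORIAL EFFECT MODIFIERS: THE WORST-CASE COST OF A THIRD MODIFIER

Claude

*Autonomous unpublished manuscript*

*Abstract:* When regression coefficients depend additively on several nominal effect modifiers, an adaptive Lasso-type penalty can fuse levels and remove predictors from single cells. We ask how many observations it needs to behave like the oracle. We assume normal errors, a polynomially well-conditioned design, a fixed number $p\ge2$ of predictors, and nonzero contrasts no smaller than the error standard deviation. With one or two modifiers of $k$ levels, polynomially many observations suffice. With three, the worst case requires $e^{\Theta(k)}$. For $n\le e^{ck}$ there is a true model of bounded dimension that, with probability tending to one, is nowhere on the coefficient path. For this model the expected squared error of the fitted values is at least of order $k/\log n$ under any tuning, also with SCAD or MCP. For arbitrary numbers of modifiers and levels, the worst-case sample size lies between $M^c$ and $M^2$, up to factors polynomial in the number of penalty terms. Here $M$ is an explicit multinomial coefficient, and the exponent 2 cannot be lowered. Sufficiently steep adaptive weights remove the effect.

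*Key words and phrases:* Adaptive lasso, fused lasso, model selection, total unimodularity, varying-coefficient models.

## 1. Introduction

In a varying-coefficient model (Hastie and Tibshirani (1993)), the influence of a predictor may change with several categorial variables at once, such as region, occupation and sex. For $u=(u_1,\ldots,u_m)$ with $u_i\in\{1,\ldots,k_i\}$, consider

$$y=\beta_0(u)+x_1\beta_1(u)+\cdots+x_p\beta_p(u)+\epsilon,\qquad \beta_j(u)=\sum_{i=1}^m\beta_{jiu_i}.\tag{1.1}$$

Gertheiss and Tutz (2012, Section 6) proposed to penalize the differences $\beta_{jir}-\beta_{jis}$ together with the cell coefficients $\beta_j(u)$. The latter terms allow a predictor to be dropped for particular combinations of levels. They wrote the penalty down for $m=2$, applied it to data, and proved an oracle property for $m=1$ and a fixed number of levels. The formula extends verbatim to any $m$. We investigate whether its good behavior extends as well.

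The closest theory concerns penalties without such cell terms. Following Zou (2006), fixed-dimensional oracle properties were obtained by Bondell and Reich (2009) and Gertheiss and Tutz (2010) for categorial predictors, and by Oelker, Gertheiss, and Tutz (2014) for effect modifiers in generalized linear models. Ollier and Viallon (2017) gave finite sample results for one stratifying variable. Stokell, Shah, and Tibshirani (2021) and Behdin et al. (2026) obtained guarantees for nonconvex fusion of many levels.

Our estimator is a weighted Generalized Lasso (Tibshirani and Taylor (2011)). For nonadaptive penalties of this type, Graczyk et al. (2023) gave general conditions for pattern recovery. The relevant notion of conditioning goes back to Hoffman (1952); Chaudhry, Monod, and Yano (2026) bounded it for the optimality systems of the ordinary and the adaptive Lasso. We know of no result on the sample size needed by the cell penalty.

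We show that the worst-case sample size is governed by

$$M=\frac{(q_2+\cdots+q_m)!}{q_2!\cdots q_m!},\qquad q_i=k_i-1,\quad k_1\ge\cdots\ge k_m\ge2.\tag{1.2}$$

Suppose that errors are normal, the design is polynomially well conditioned, nonzero contrasts are well separated from zero, and $p\ge2$. Then, up to factors polynomial in the number of penalty terms, $M^2$ observations suffice and $M^c$ are necessary, with an absolute constant $c>0$. For $m\le2$ one has $M=1$, whereas for three modifiers of $k$ levels $M$ is roughly $4^k$. We also find how slowly the estimator can approach the oracle before this sample size is reached.

The phenomenon differs from known failures of penalized estimation. Those of Leeb and Pötscher (2008) come from coefficients close to zero, and those of Zhang, Wainwright, and Jordan (2017) from an unfavorable design. Our lower bounds use integer coefficients and hold for every admissible design, including balanced ones. SCAD and MCP, which avoid incoherence conditions in ordinary sparse regression (Loh and Wainwright (2017)), are affected too.

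Section 2 defines the estimator and explains the mechanism. Section 3 contains the results, and Section 4 works out special cases. All proofs are collected in the Appendix.

## 2. Penalized Estimation

### 2.1. Penalty and assumptions

For identifiability let $\beta_{ji1}=0$ for $i\ge2$, and write (1.1) as $y=Z\beta^*+\epsilon$, with $n$ observations, $p\geq1$, and $d=(p+1)(1+\sum_iq_i)$ parameters. Let $\mathcal H$ consist of the following linear forms, called *contrasts*:

- the differences $\beta_{jir}-\beta_{jis}$, for $j\ge0$, $1\le i\le m$ and $r>s$;
- the cell coefficients $\beta_j(u)$, for $j\ge1$ and all $u$.

Their number is

$$D=(p+1)\sum_i\binom{k_i}2+p\prod_ik_i\ \ge\ \max(4,d,2^m).$$

With $|\cdot|$ the Euclidean norm and $\hat\beta^{(LS)}$ the least squares estimator, define

$$\hat\beta_\lambda=\operatorname*{argmin}_\beta\Big\{|y-Z\beta|^2+\lambda\sum_{h\in\mathcal H}\phi_h\frac{|h(\beta)|}{|h(\hat\beta^{(LS)})|^{\gamma}}\Big\}.\tag{2.1}$$

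The weights of Gertheiss and Tutz (2012) have $\gamma=1$. Throughout, we assume:

(A1) $Z$ is fixed and the errors are independent $N(0,1)$.

(A2) The eigenvalues of $G=Z^TZ/n$ lie in $[D^{-2},D^2]$.

(A3) $\gamma\ge1$, and the $\phi_h\in[D^{-1},D]$ are nonrandom.

Let $S^2=\max_hn\operatorname{Var}h(\hat\beta^{(LS)})$, so that $S\le D^2$. If all cells are equally frequent and $(1,x^T)$ has identity second moment matrix in each, then (A2) holds and $S^2=\max(2k_1,1+\sum_iq_i)$.

We call $\beta^*$ *separated* if each of its nonzero contrasts is at least one in absolute value. The true model is the subspace

$$F=\{\beta:h(\beta)=0\text{ for all }h\in\mathcal H_0\},\qquad\mathcal H_0=\{h:h(\beta^*)=0\}.$$

An estimate *selects the true model* if its vanishing contrasts are exactly those in $\mathcal H_0$. The oracle $\hat\beta^{(O)}$ is the least squares estimator on $F$.

### 2.2. What a third modifier changes

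For $m=2$, the contrasts of a predictor are, up to sign, the pairwise differences of the $k_1+k_2$ numbers $\beta_{j1r}$ and $-\beta_{j2s}$. The penalty is thus an ordinary fusion penalty. Its matrix is totally unimodular, and a vector that nearly satisfies the equations of a model is near that model.

For $m=3$, the cells with $\beta_j(u)=0$ form a bipartite graph on the levels of $u_1$ and $u_2$, whose edges are labeled by levels of $u_3$. Each cycle imposes a linear relation on the effects $c_r$ of $u_3$. Suppose the relations are

$$c_0-2c_1+c_2=0,\qquad 2c_r-3c_{r+1}+c_{r+3}=0\quad(r=0,1,\ldots).$$

Their only solutions are linear trends. Yet $c_r=(-2)^r$ satisfies all but the first, which it misses by only 9. The penalty terms that should enforce the model hardly see noise in this direction.

Ill-conditioned zero-one matrices are well known (Håstad (1994); Alon and Vu (1997)), as is the contrast between two-way and three-way tables in optimization (De Loera and Onn (2006)). An ill-conditioned submatrix is not enough here, however. Every contrast implied by the chosen ones also belongs to $\mathcal H_0$ and may restore good conditioning. Our constructions therefore have to control the entire zero set of an additive function.

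## 3. Finite Sample Properties and Modifications

In the following, $\nu$ plays the role of a number of superfluous degrees of freedom per predictor.

**Proposition 1.** *Assume* (A1)–(A3). *Let $\nu\ge0$ be an integer and*

$$n\ge54\,S^2(\log D)\big(D^{10}M^{1/(\nu+1)}\big)^{2/\gamma}.\tag{3.1}$$

*There is a nonrandom $\lambda$ such that, for every separated $\beta^*$, with probability at least $1-2/D$:*

(a) *$|Z(\hat\beta_\lambda-\hat\beta^{(O)})|\le\chi+1/D$, where $\chi^2$ is chi-squared with at most $p\nu$ degrees of freedom;*

(b) *if $\nu=0$, then $\chi=0$ and $\hat\beta_\lambda$ selects the true model.*

The main result is a converse. It covers all $\lambda$ at once, and hence any data-driven tuning. Put $\ell=q_3+\cdots+q_m$.

**Proposition 2.** *There are absolute constants $c,C>0$ with the following property. Assume* (A1)–(A3), *let $\nu$ be an integer with $p\nu\ge2$, and suppose that*

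$$n\le D^{-C}M^{c/(\gamma\nu)},\tag{3.2}$$

*or that $\ell\ge8$ and*

$$n\le D^{-C}\Big\lfloor\frac{q_2}{6\ell}\Big\rfloor^{2(\ell-7)/(\gamma\nu)}.\tag{3.3}$$

*Then there is a separated $\beta^*$, with integer entries bounded by $D^C$, such that with probability at least $1-3/D$, for all $\lambda\ge0$ simultaneously:*

(a) *$\hat\beta_\lambda$ does not select the true model;*

(b) *both $|Z(\hat\beta_\lambda-\beta^*)|$ and $|Z(\hat\beta_\lambda-\hat\beta^{(O)})|$ are at least $\chi-1/D$, where $\chi^2$ is a chi-squared variable with $p\nu-1$ degrees of freedom that does not depend on $\lambda$.*

*If $m=3$, the true model has dimension at most $10p+2$.*

Part (b) shows that the failure is more than a matter of contrasts being tiny instead of zero. Noise remains in the fitted values.

One may try to replace the adaptive weights by a folded concave penalty, and minimize

$$\frac1{2n}|y-Z\beta|^2+\lambda^2\sum_{h\in\mathcal H}\rho\big(|h(\beta)|/\lambda\big).\tag{3.4}$$

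Let $\rho$ be continuously differentiable on $[0,\infty)$, with $0\le\rho'\le1$, $\rho'\ge1/2$ on $[0,1/2]$, and $\rho'=0$ on $[D,\infty)$. This includes SCAD (Fan and Li (2001)) with shape parameter in $(2,D]$ and MCP (Zhang (2010)) with shape parameter in $[1,D]$.

**Proposition 3.** *Take the assumptions of Proposition* 2 *with $\gamma=1$, and the same $\beta^*$ and $\chi$. With probability at least $1-1/D$, the bounds in* (b) *hold for every stationary point of* (3.4) *and every $\lambda>0$.*

A modification that does work is to steepen the weights. If $\gamma\ge2\log(D^{10}M)$, then (3.1) holds with $\nu=0$ as soon as $n\ge147S^2\log D$, and the criterion is still convex. Conversely, for $p\ge2$, (3.2) shows that a sample size polynomial in $D$ requires $\gamma$ to be at least of order $\log M/\log D$.

Thresholding the least squares contrasts at $1/2$ and refitting also succeeds with $n$ of order $S^2\log D$, by a union bound. The large sample sizes above are thus caused by the penalties and not by a lack of information.

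## 4. Special Cases

Let $\gamma=1$, fix $p\ge2$, and consider any sequence of problems satisfying (A1)–(A3). We say that selection *succeeds* if a nonrandom $\lambda$ selects the true model with probability tending to one, uniformly over separated $\beta^*$. It *fails* if, for some separated $\beta^*$, the probability that any $\lambda$ does so tends to zero.

### 4.1. Three modifiers of equal size

Let $k_1=k_2=k_3=k\to\infty$, so that $M=\binom{2k-2}{k-1}$ and $D$ is of order $k^3$. For suitable constants $c',C'>0$, selection succeeds if $n\ge k^{C'}4^k$ and fails if $n\le e^{c'k}$.

Since $n\ge d\ge k$, in the latter range one may take $\nu=\lfloor c'k/\log n\rfloor$ in (3.2). For the resulting $\beta^*$ and some $c''>0$,

$$E\inf_\lambda|Z(\hat\beta_\lambda-\beta^*)|^2\ge c''\frac{k}{\log n},\qquad\text{whereas}\qquad E|Z(\hat\beta^{(O)}-\beta^*)|^2\le10p+2.$$

The corresponding value for unpenalized least squares is $(p+1)(3k-2)$. At polynomial sample sizes, penalization therefore gains at most a factor of order $\log k$ for this $\beta^*$, while the oracle gains a factor of order $k$.

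For $k^{C'}\le n\le e^{c'k}$, Proposition 1 applies with $\nu=\lfloor4\log M/\log n\rfloor$. So $k/\log n$ is the exact worst-case order, in probability, of the squared distance from the oracle fit.

### 4.2. Two large modifiers and some small ones

Fix $m\ge3$ and let $k_1=k_2=k\to\infty$. Then $M$ lies between $\binom{q_2+\ell}{\ell}$ and $m^\ell\binom{q_2+\ell}{\ell}$. We compare (3.1) for $\nu=0$ with (3.3) for $\nu=1$.

If $k_3,\ldots,k_m$ are fixed, selection succeeds for $n\ge k^{2\ell+C'}$ and fails for $n\le k^{2\ell-C'}$, with an absolute constant $C'$. Up to a bounded total error in the exponent, each level of a small modifier beyond its first costs a factor $k^2$.

If $\ell\to\infty$ and $\ell=o(k)$, then $\log M\sim\ell\log(k/\ell)$ and $\log D=o(\log M)$. Hence, for every fixed $\varepsilon>0$,

$$\text{selection succeeds if }n\ge M^{2+\varepsilon}\text{ and fails if }n\le M^{2-\varepsilon}.$$

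In particular, the exponent 2 in (3.1) cannot be lowered.

### 4.3. Many binary modifiers

If all $k_i=2$ and $m\to\infty$, then $M=(m-1)!$ and $\log D$ is of order $m$. The required sample size is $m^{\Theta(m)}$, which exceeds every fixed power of the number of cells.

## 5. Summary and Discussion

Cell-wise selection is a fusion problem when there are two additive effect modifiers, and ceases to be one when there are three. Under (A1)–(A3), the multinomial coefficient (1.2) measures the resulting worst-case cost, for both model selection and estimation.

The results concern the worst case. The unfavorable $\beta^*$ is specially constructed and may depend on $n$, $\gamma$ and the design. Our constants are large, and we make no claim about typical coefficients or small tables. The exact exponent of $M$ has been identified only in the setting of Section 4.2; for three modifiers of equal size it remains open.

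## Appendix

We use the inner product $\langle a,b\rangle=a^TGb$, its norm $\|\cdot\|$, and its orthogonal projections $P_F$, $P_V$, and so on. Linear forms are identified with vectors through this inner product. By (A2), $D^{-1}\le\|h\|\le S\le D^2$ for all contrasts.

Put $b^*=\sqrt n\beta^*$ and $z=\sqrt n\hat\beta^{(LS)}=b^*+\xi$. Then $\xi$ is standard normal for this inner product, $\sqrt n\hat\beta^{(O)}=P_Fz$, and $\Pr(\|\xi\|>D)\le d/D^2\le1/D$. With $w_h=\phi_h|h(z)|^{-\gamma}$ and $t=\lambda n^{(\gamma-1)/2}/2$, the vector $\hat b=\sqrt n\hat\beta_\lambda$ minimizes $\frac12\|b-z\|^2+t\sum_hw_h|h(b)|$. It is characterized by

$$z-\hat b=t\sum_h\sigma_hw_hh,\qquad|\sigma_h|\le1,\quad\sigma_h=\operatorname{sgn}h(\hat b)\text{ if }h(\hat b)\ne0.\tag{A.1}$$

The parameters and contrasts belonging to $\beta_j(\cdot)$ are called block $j$.

**Lemma 1.** *Every minor of the contrast matrix of a block is at most $M$ in absolute value. For block $0$ the bound is $1$.*

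**Proof.** A $\{0,\pm1\}$-matrix with at most one $+1$ and at most one $-1$ in each row is totally unimodular (Schrijver (1986, Chapter 19)). This settles block $0$.

Now take a square submatrix of another block, and group its columns by modifier. A difference row is supported in one group and has at most one $+1$ and one $-1$. A cell row has at most one nonzero entry, a $1$, in each group.

If a difference row has two nonzero entries, add one of the two columns to the other, so that one entry remains. Expanding along a difference row with a single entry gives a smaller matrix with rows of the same two kinds. A zero row or column gives determinant zero. We may therefore assume that all rows are cell rows.

For each column of group 1, choose a row with a $1$ in that column, subtract it from all other such rows, and expand along the column. Each remaining row is changed at most once. Within each group $i\ge2$ it then has at most one $+1$ and one $-1$, so each group of columns is totally unimodular. If group $i$ has $s_i\le q_i$ columns, Laplace expansion along the groups has $(s_2+\cdots+s_m)!/(s_2!\cdots s_m!)\le M$ terms, each in $\{0,\pm1\}$. ∎

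**Proof of Proposition 1.** Let $K=D^2M^{1/(\nu+1)}$. We first find a subspace $V\subseteq F^\perp$ of dimension at most $p\nu$ such that

$$\text{each }x\in F^\perp\cap V^\perp\text{ equals }\sum_{h\in\mathcal H_0}\alpha_hh\text{ for some }\alpha\text{ with }\max_h|\alpha_h|\le K\|x\|.\tag{A.2}$$

In each block choose a basis among the rows in $\mathcal H_0$, and columns on which this basis forms a nonsingular matrix $A_j$. Since $|\det A_j|\ge1$, Lemma 1 and Jacobi's complementary minor formula bound all minors of $A_j^{-1}$ by $M$. The matrix of its minors of order $\nu+1$ therefore has spectral norm at most $d^{\nu+1}M$. That norm is the product of the $\nu+1$ largest singular values. So at most $\nu$ singular values of $A_j^{-1}$ exceed $dM^{1/(\nu+1)}$, and none does for $j=0$.

The coefficients of $x\in F^\perp$ in the chosen basis are obtained by applying the matrices $A_j^{-T}$ to disjoint subvectors of $Gx$, and $|Gx|\le D\|x\|$. At most $p\nu$ linear conditions on $x$ remove the large singular directions. This proves (A.2).

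The rest is a primal-dual witness argument, as in Wainwright (2009). Let $\tau^2=6S^2\log D$. With probability at least $1-2/D$ we have $\|\xi\|\le D$, and $|h(\xi)|\le\tau$ and $|h(P_F\xi)|\le\tau$ for all $h$. Work on this event, and set

$$t=2D^2K\tau^\gamma,\qquad g=\sum_{h\notin\mathcal H_0}\operatorname{sgn}(h(b^*))\,w_hh.$$

For $h\in\mathcal H_0$ we have $tw_h\ge2DK$. For $h\notin\mathcal H_0$, the inequality $\sqrt n\ge3\tau$ shows that $|h(z)|\ge\sqrt n/2$, and that $h(P_Fz)$ has the sign of $h(b^*)$ and absolute value at least $2\tau$. By (3.1),

$$t\|g\|\le2D^8M^{1/(\nu+1)}(2\tau/\sqrt n)^\gamma\le1/D.$$

Hold the weights fixed and replace $z$ by $z'=z-P_V\xi+tg$. The vector $z'-P_Fz-tg$ lies in $F^\perp\cap V^\perp$ and has norm at most $D$. By (A.1) and (A.2), the minimizer for $z'$ is $P_Fz$. Proximal maps of convex functions are nonexpansive, so

$$\|\hat b-P_Fz\|\le\|z-z'\|\le\|P_V\xi\|+1/D.$$

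This is (a).

If $\nu=0$, let $\bar b=P_F(z-tg)$. Since $|h(tP_Fg)|\le S/D<\tau$, all contrasts of $\bar b$ have the true signs. The vector $z-\bar b-tg=P_{F^\perp}(\xi-tg)$ has norm at most $2D$. By (A.2), $\bar b$ satisfies (A.1), which gives (b). ∎

**Templates.** The lower bounds are built from auxiliary tables. An additive function on such a table is a sum of level effects, one for each factor. A *$(\nu,\kappa)$-template* consists of a table, additive functions $\eta,v_1,\ldots,v_\nu$, and linear forms $f_1,\ldots,f_\nu$ with the following properties, where $R$ is the set of all cells in which $\eta=0$.

(T1) The effects of $\eta$ are integers, distinct within each factor.

(T2) Each $f_\mu$ is a combination of the effects of one factor, with coefficients $f_{\mu r}$ satisfying $\sum_rf_{\mu r}=0$ and $\sum_r|f_{\mu r}|\le4$. It vanishes at every additive function that is zero on $R$.

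(T3) $f_\mu(v_{\mu'})=I(\mu=\mu')$, and $|v_\mu|\le1/\kappa$ on $R$.

(T4) There are disjoint sets $I_g\subseteq\{1,\ldots,m\}$, one for each factor $g$, such that $\sum_{i\in I_g}q_i$ exceeds the number of levels of $g$.

Let $m\ge3$. Let $\Pi_1$ be the maximum of $L^T$ over integers $L\ge2$ and $T\ge1$ with $T+7\le\ell$ and $6L(T+1)\le q_2$; put $\Pi_1=1$ if there are none. With $m_r=\#\{i:q_i\ge r\}$ for $r\ge1$, let

$$\Pi_2=\prod_{r:\,m_r\ge96}(m_r/96)^{m_r/96},\qquad\Pi=\max(\Pi_1,\Pi_2).$$

**Lemma 2.** *If $\nu\ge1$, $\kappa>1$ and $(D^2\kappa)^\nu\le\Pi$, there is a $(\nu,\kappa)$-template in which all effects of $\eta$ and of the $v_\mu$ are bounded by $H=D^{C_0}$, for an absolute integer constant $C_0$.*

**Proof.** *Step 1: chains.* Consider unknowns $x_0,\ldots,x_T$ and multipliers with $1\le|L_s|\le D$ and $\prod_{s=1}^T|L_s|\ge(D^2\kappa)^\nu$. Equation $s$ is either $x_s=L_sx_{s-1}$ or a *cut*, $x_s=0$. Equation $0$ is always a cut, so the only solution is zero.

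Starting from a cut, extend a run of indices until the product of its absolute multipliers first reaches $\kappa$, and cut at the next index, if any. The run and this next cut use up a factor less than $D^2\kappa$. We therefore obtain $\nu$ disjoint runs.

Let $x^{(\mu)}$ vanish outside run $\mu$, follow the recursion within it, and end with the value $1$. Its entries are bounded by $1$. It satisfies all equations except the cut that starts the run, where the error is at most $1/\kappa$. We realize such a chain in two ways. In both, $f_\mu$ represents the last unknown of run $\mu$.

*Step 2: the bound $\Pi_1$.* Take $L,T$ attaining $\Pi_1$, and all multipliers equal to $-L$. There are three factors. The third has levels $0,\ldots,T+2$, with effects $c_r$, and three further levels $o_2,o_3,o_4$. Put $x_s=c_s-2c_{s+1}+c_{s+2}$. An equation that is not a cut reads

$$Lc_{s-1}+(L-2)c_{s+1}+c_{s+2}=(2L-1)c_s.$$

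Let $\omega=2L-1$. After adding copies of $c_0$ to both sides of the cuts, every equation equates two sums of $\omega$ terms $c_r$. All equations hold for $c_r=r$.

Define two sets of nonnegative integer triples. The set $A$ consists of those with sum $\omega$ and at least one zero entry. The set $A'$ consists of those with sum $\omega+1$ and exactly one zero entry. Each has $3\omega$ elements. Join $a\in A$ to $a'\in A'$ by an edge of type $i$ if $a'-a$ is the unit vector $e_i$.

The set $A$ is the lattice boundary of a triangle. Each $a'$ has exactly two neighbors, and they are consecutive boundary points, so the graph is a single cycle. In one circuit, each type is traversed $\omega$ times from $A$ to $A'$ and $\omega$ times in the opposite direction.

Take one copy of this cycle for each equation $s=0,\ldots,T$. The copies of $A$ are the levels of factor 1, and those of $A'$ are the levels of factor 2. In copy $s$, label the forward and backward edges of type 1 by the indices on the two sides of equation $s$, respectively. Label types 2 and 3 by $o_2$ and $o_3$. Finally, for $s<T$, join $(\omega,0,0)$ in copy $s$ to $(0,\omega,1)$ in copy $s+1$ by an edge labeled $o_4$. The graph is connected, and its only cycles are the $T+1$ copies.

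Each labeled edge is a cell. For any additive function, the alternating sum of its values around cycle $s$ is the error in equation $s$. Consequently, given the effects of factor 3, the other effects can be chosen along a spanning tree so that the function vanishes on all edges but one per cycle. On that edge its value is plus or minus the error.

Applying this to $c_r=r$, with zero effects for $o_2,o_3,o_4$, gives integer heights $\zeta$ on the vertices. They increase from the $A$-end to the $A'$-end by $r$ along an edge labeled $r$, and by zero along all other edges. Assign effects in $\mathbb Z^3\times\mathbb Z\times\mathbb Z$ as follows:

| Level | Effect |
|---|---|
| $a\in A$ in copy $s$, of height $\zeta$ | $(a,\zeta,s)$ |
| $a'\in A'$ in copy $s$, of height $\zeta$ | $-(a',\zeta,s)$ |
| $r\in\{0,\ldots,T+2\}$ | $(e_1,r,0)$ |
| $o_2$ and $o_3$ | $(e_2,0,0)$ and $(e_3,0,0)$ |
| $o_4$ | $((-\omega,\omega,1),0,1)$ |

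The cells with sum zero are exactly the labeled edges. Indeed, for a label other than $o_4$, the last coordinate forces both vertices into the same copy and the first three force an edge of the right type. For type 1, the height then determines the label. For $o_4$, nonnegativity forces $a=(\omega,0,0)$.

Read these vectors as digits in a base exceeding six times their largest absolute coordinate. This gives integer effects, polynomially bounded in $D$, with the same zero set. They define $\eta$ and satisfy (T1). Property (T2) follows from the alternating sums.

For $v_\mu$, take $c_0=c_1=0$, second differences $x^{(\mu)}$, and zero effects for $o_2,o_3,o_4$, and complete along the spanning tree. This gives (T3), again with polynomially bounded effects. The factors have $3\omega(T+1)<q_2$, $3\omega(T+1)<q_2$ and $T+6<\ell$ levels. So (T4) holds with $\{1\}$, $\{2\}$ and $\{3,\ldots,m\}$.

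*Step 3: the bound $\Pi_2$.* Start with a base table of $J=\lfloor m/6\rfloor-1$ factors, where factor $g$ has levels $0,\ldots,q'_g$ and $q'_g=q_{6g+6}$. Level $r\geq1$ occurs in the first $\lfloor m_r/6\rfloor-1$ factors. For $m_r\ge96$, let $N_r$ be the largest power of two with $4N_r+2\le\lfloor m_r/6\rfloor-1$. Then $N_r\ge m_r/96$.

For each such $r$, write $N=N_r$ and take a Hadamard matrix $B$ of order $N$, so that $B^TB=NI$. Introduce unknowns $x_{r,0},\ldots,x_{r,N}$ and $y_r\in\mathbb R^N$, with equations

$$y_r=B(x_{r,0},\ldots,x_{r,N-1})^T,\qquad x_{r,s}=(B^Ty_r)_s\quad(1\le s\le N).$$

Add $x_{1,0}=0$, and $x_{r,0}=x_{r-1,N_{r-1}}$ for $r>1$. Eliminating $y_r$ gives $x_{r,s}=Nx_{r,s-1}$. We thus have a chain whose multipliers have product $\prod_rN_r^{N_r}\ge\Pi_2$. Insert the cuts of Step 1. All coefficients of the system lie in $\{0,\pm1\}$.

Give each of the $2N_r+1$ unknowns with index $r$ a positive and a negative copy. Place these copies on level $r$ of distinct factors, with the positive copy of $x_{r,0}$ in factor 1. Let $R_0$ consist of the following cells, with level $0$ in all unspecified factors:

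- the cell $(0,\ldots,0)$;
- for each unknown, the cell containing both its copies;
- for each equation, written with right-hand side zero, the cell containing the copies indicated by its signs.

Then $|R_0|\le1+\sum_gq'_g$. Suppose an additive function is constant on $R_0$, and measure its effects from level $0$. The two copies of each unknown have opposite effects, and the positive copies solve the system. Hence all these effects vanish. Conversely, $x^{(\mu)}$ and the corresponding $y_r$ define an additive function $\bar v_\mu$ with effects bounded by $D$ and $|\bar v_\mu|\le1/\kappa$ on $R_0$.

It remains to turn $R_0$ into an entire zero set. Replace each level $r$ by two levels $(r,0)$ and $(r,1)$. Add a factor whose levels are the cells $u\in R_0$, and a factor with levels $e_0\in\{0,1\}$. With $K_g=(J+1)\prod_{g'<g}(q'_{g'}+1)$, define

$$\eta\big((r_g,e_g)_{g\le J},\,u,\,e_0\big)=\sum_g(r_gK_g+e_g)-\sum_gu_gK_g-Je_0.$$

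This satisfies (T1), with effects bounded by $D^2$. By uniqueness of mixed-radix expansions, $\eta=0$ exactly when $(r_g)_g=u$ and $e_1=\cdots=e_J=e_0$.

If an additive function vanishes on these cells, the differences between its effects at $(r,1)$ and $(r,0)$ define a function on the base table that is constant on $R_0$. Let $f_\mu$ be the effect of that function, measured from level $0$, at the positive copy of the last unknown of run $\mu$. This is a combination of four effects of one factor, and (T2) holds. Let $v_\mu$ have the effects of $\bar v_\mu$ on the levels $(r,1)$ and zero effects elsewhere. Then (T3) holds.

For (T4), use $\{6g+1,\ldots,6g+5\}$ for factor $g$, noting that $5q'_g>2q'_g+2$. Use $\{1,2,3\}$ for $e_0$, and $\{4,5,6\}\cup\{6g+6:1\le g\le J\}$ for $u$. ∎

**Lemma 3.** *$\Pi\ge D^{-C_1}M^{c_1}$ for absolute constants $c_1,C_1>0$.*

**Proof.** Let $\ell^*=\min(\ell,q_2)$ and $E=\ell^*\log(eq_2/\ell^*)$. If $\ell^*\ge96$, then $T=\lfloor\ell^*/24\rfloor-1$ and $L=\lfloor4q_2/\ell^*\rfloor$ are admissible for $\Pi_1$, and give $E\le48\log\Pi_1$. Otherwise $E\le96\log(eD)$.

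Write $M=\binom{q_2+\ell}{\ell}\,\ell!/\prod_{i\ge3}q_i!$. The logarithm of the binomial coefficient is at most $\ell+\ell\log(1+q_2/\ell)\le\ell+E$. Since $\sum_{i\ge3}i^{-2}\le1$, the multinomial theorem bounds the remaining factor by $\prod_{i\ge3}i^{2q_i}$. Thus

$$\log M\le E+3\sum_{i\ge3}q_i\log i\le E+3\sum_{r=1}^{q_3}m_r\log m_r.$$

In the last sum, the terms with $m_r\ge96^2$ contribute at most $192\log\Pi_2$. The other terms are bounded by a constant, and there are at most $q_3\le E$ of them. Hence $\log M$ is at most a constant times $\log\Pi+\log D$. ∎

**Proof of Proposition 2.** The hypotheses can hold only if $m\ge3$. Let $Q\ge D^4$ be a sufficiently large fixed integer power of $D$, with exponent depending only on $C_0$. Put

$$\Delta=Q^8\sqrt n,\qquad\kappa=(Q^8\Delta)^\gamma.$$

Lemma 2 applies if $n\le Q^{-34}\Pi^{2/(\gamma\nu)}$. For suitable $c$ and $C$, this follows from (3.2) by Lemma 3. It also follows from (3.3), on taking $T=\ell-7$ and $L=\lfloor q_2/(6\ell)\rfloor$; note that (3.3) forces $L\ge2$. Fix the resulting template.

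*Step 1: the true model.* Describe each coefficient function by its value at the reference cell $(1,\ldots,1)$ and by the effects $\beta_{jir}-\beta_{ji1}$ of the non-reference levels. By (T4), the levels of template factor $g$ can be assigned to distinct non-reference levels of the modifiers in $I_g$, with at least one to spare. Call the unassigned non-reference levels *idle*. Let

$$\Lambda_g=(mH+1)\prod_{g'<g}(|I_{g'}|+1).$$

Define $\beta^\circ$ to be zero in block $0$. In each other block, give it the reference value $-\sum_g\Lambda_g$. Give each level assigned to factor $g$ its $\eta$-effect plus $\Lambda_g$, and each idle level the effect $2\sum_g\Lambda_g$.

A cell containing an idle level has a positive value. Any other cell, with $n_g$ non-reference levels in $I_g$, has value $\sum_g(n_g-1)\Lambda_g$ plus a term of absolute value at most $mH$. It vanishes exactly when all $n_g=1$ and the corresponding template cell is in $R$.

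We make one change, in block 1 only. Take a spare level $\theta$ from the group $I_g$ of the factor on which $f_1$ depends. Instead of the idle effect, give $\theta$ the effect of an assigned level $r$ with $f_{1r}\ne0$, to be chosen below. Let $e$ be the parameter vector with effect $1$ at $\theta$ in block 1 and zero elsewhere. Orient the contrasts so that $h(e)\in\{0,1\}$, and partition them into

$$\mathcal H_0=\{h(\beta^\circ)=0,\ h(e)=0\},\quad\mathcal H_1=\{h(\beta^\circ)=0,\ h(e)=1\},\quad\mathcal H_2=\{h(\beta^\circ)\ne0\}.$$

Set $\beta^*=Q^8(Q^6\beta^\circ+e)$. This vector is integer and polynomially bounded, and its zero set is $\mathcal H_0$. That set consists of the cells representing $R$ in blocks $1,\ldots,p$, the differences of idle levels, and all contrasts of block $0$. In particular, $F$ does not depend on $r$.

Let $\delta_r$ be the effect of $\theta$ minus that of level $r$, in block 1. Replacing $\theta$ by $r$ in a cell shows that

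$$h-\delta_r\in\mathcal H_0\cup\{0\}\qquad\text{for all }h\in\mathcal H_1.\tag{A.3}$$

Moreover, $\mathcal H_1$ is nonempty. Otherwise level $r$ would occur in no cell of $R$, and its indicator would contradict (T2).

If $m=3$, then $\Pi_2=1$ and the template is that of Step 2 of Lemma 2. In each block $j\ge1$, a member of $F$ is described by a linear trend (two parameters), $o_2,o_3,o_4$ (three), one vertex of the connected graph (one), the reference levels (three), and the idle levels (at most three). Two of these are redundant, because constants can be moved between modifiers. Adding $\theta$ and the constant intercept gives $\dim F\le10p+2$.

*Step 2: directions that the penalty hardly sees.* Let $v_{j\mu}$ carry the effects of $v_\mu$ on the assigned levels of block $j\geq1$, with all other effects and all reference values zero. Let $f_{j\mu}$ be the corresponding copy of $f_\mu$. Then $f_{j\mu}$ vanishes on $F$ by (T2), $\|f_{j\mu}\|\le4D^2$, and $|h(v_{j\mu})|\le1/\kappa$ for $h\in\mathcal H_0$. We take $Q$ so large that $\|\beta^\circ\|$, $\|e\|$ and $4\|v_{11}\|$ are at most $Q$. This is possible because $H$ does not depend on $\kappa$.

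By (T3), the vectors $P_{F^\perp}v_{j\mu}$ span a space $U$ of dimension $p\nu\le D$, and the coordinates of $x\in U$ in this basis are $f_{j\mu}(x)$. Therefore

$$|h(x)|\le4D^3\|x\|/\kappa\le Q\|x\|/\kappa\qquad(h\in\mathcal H_0,\ x\in U).\tag{A.4}$$

We have $f_{11}=-\sum_rf_{1r}\delta_r$ and $f_{11}(P_{F^\perp}v_{11})=1$. So we can choose $r$ with $f_{1r}\ne0$ and $|\delta_r(P_{F^\perp}v_{11})|\ge1/4$. Write $\delta=\delta_r$. There is then a unit vector $x^\circ\in U$ with $\delta(x^\circ)\ge1/Q$. Put

$$V=\{x\in U:\delta(x)=0\},\qquad\chi=\|P_V\xi\|.$$

The space $V$ is nonrandom, is orthogonal to $F$, and has dimension $p\nu-1$.

*Step 3: the coefficient path.* Since $\|h\|\ge1/D$, with probability at least $1-3/D$ we have

$$\|\xi\|\le D,\qquad\min_h|h(\xi)|\ge D^{-3},\qquad\chi>1/D.$$

Work on this event, where also $|h(\xi)|\le D^3$. Then $|h(z)|\le2\Delta$ on $\mathcal H_1$ and $|h(z)|\ge Q^6\Delta/2$ on $\mathcal H_2$. The total weights $W_i=\sum_{h\in\mathcal H_i}w_h$ satisfy $W_1\ge D^{-1}(2\Delta)^{-\gamma}$ and

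$$W_0\le D^{2+3\gamma}\le(Q^2\Delta)^\gamma W_1,\qquad W_2\le D^2(Q^6\Delta/2)^{-\gamma}\le W_1/Q^5.$$

Fix any $\lambda$, and suppose that $\hat b$ selects the true model or that $\|\hat b-b^*\|\le2D$. In both cases all contrasts in $\mathcal H_1$ have a common nonzero sign $\sigma$ at $\hat b$. In the first case this follows from (A.3), and in the second from $\Delta>2D^3$.

Take the inner product of (A.1) with a unit vector $x\in U$. By (A.3) and (A.4),

$$\big|\langle x,z-\hat b\rangle-\sigma tW_1\delta(x)\big|\le t\Big\{\frac{(W_0+W_1)Q}{\kappa}+D^2W_2\Big\}\le\frac{(2+D^2)\,tW_1}{Q^5}\le\frac{tW_1}{Q^4}.\tag{A.5}$$

In both cases $|\langle x^\circ,z-\hat b\rangle|\le3D$: in the first it equals $|\langle x^\circ,\xi\rangle|$, and in the second $\|z-\hat b\|\le3D$. So (A.5) with $x=x^\circ$ yields $tW_1\le4DQ\le Q^2$. Using (A.5) again, now for $x\in V$, and noting that $P_Vz=P_V\xi$, we obtain

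$$\|P_V\xi-P_V\hat b\|\le Q^{-2}\le1/D.\tag{A.6}$$

If $\hat b$ selected the true model, then $P_V\hat b=0$, contradicting $\chi>1/D$. This proves (a).

If $\|\hat b-b^*\|\le2D$, then (A.6) shows that $\hat b$ has distance at least $\chi-1/D$ from $F$, which contains both $b^*$ and $P_Fz$. Otherwise its distances from these two points exceed $D\ge\chi$. This proves (b). ∎

**Proof of Proposition 3.** With $t=\sqrt n\lambda$, a rescaled stationary point satisfies

$$z-\hat b=\sum_h\sigma_h\pi_hh,\qquad\pi_h=t\rho'(|h(\hat b)|/t)\in[0,t],$$

with $\sigma_h$ as in (A.1). Work on the event $\|\xi\|\le D$. As before, it suffices to prove $\|P_V\xi-P_V\hat b\|\le1/D$ when $\|\hat b-b^*\|\le2D$. In that case $\Delta/2\le h(\hat b)\le2\Delta$ on $\mathcal H_1$, $|h(\hat b)|\ge Q^6\Delta/2$ on $\mathcal H_2$, and $\|\hat b\|\le3Q^7\Delta$.

If $t\ge4\Delta$, then $\pi_h\ge2\Delta$ on $\mathcal H_1$, and

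$$\Delta^2\le\sum_h\pi_h|h(\hat b)|=\langle z-\hat b,\hat b\rangle\le9DQ^7\Delta<\Delta^2,$$

which is impossible. Hence $t<4\Delta$, and so $\pi_h=0$ on $\mathcal H_2$. For a unit vector $x\in V$, (A.3) and (A.4) now give

$$|\langle x,z-\hat b\rangle|\le4\Delta DQ/\kappa=4D/Q^7\le1/D,$$

as required. ∎
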